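\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\car}[1]{[\![#1]\!]}

\begin{document}
\title{\bf Existence and uniqueness of Nash equilibrium for a class of nonlinear stochastic differential games with precise private observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $N$-player non-zero sum stochastic differential game in which every player sees only his own noisy observation of the controlled state. The state is a nonlinear diffusion on a torus with nondegenerate hidden noise and uncontrolled diffusion coefficients. The controls take values in compact convex sets and enter the drifts affinely, and the sensors are bi-Lipschitz. Each cost is given by a backward equation whose generator is independent of $z$, is strongly convex in the player's own control, and has no cross terms between this control and the others. We prove that on any fixed horizon, once all observation noises are small enough, the game has exactly one Nash equilibrium among all observation-adapted strategies. The maximum principle is then sufficient as well as necessary, without convexity in the state. As the noises vanish, the equilibrium converges to the Markov perfect equilibrium of the fully observed game, conditionally on every history. In an example on the circle we compute the equilibrium costs to first order, and find that a player can be harmed by a more precise observation of his own.
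\end{abstract}

\noindent\textbf{Keywords:} non-zero sum differential game, partial observation, Nash equilibrium, maximum principle, backward stochastic differential equation, stochastic filtering

\section{Introduction}
\subsection{Historical contribution}

Non-zero sum games with a nondegenerate and completely observed state are well understood when only the drift is controlled. Feedback equilibria are obtained from a parabolic system, see Friedman \cite{Friedman} and Bensoussan and Frehse \cite{BF}. They can also be obtained from the backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP}, see Hamad\`ene, Lepeltier and Peng \cite{HLP}. BSDEs describe the recursive costs of Duffie and Epstein \cite{DE} as well.

Under partial observation much less is known about existence. For one controller, Fleming and Pardoux \cite{FP} obtained optimal controls after enlarging the class of observation-adapted controls. Pradhan and Y\"uksel \cite{PY} developed this approach for decentralized teams. Optimality conditions were given by Davis and Varaiya \cite{DV}, for teams by Charalambous and Ahmed \cite{CA} and Charalambous \cite{Ch}, and for forward-backward systems by Wang, Wu and Xiong \cite{WWX}.

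For games, Wang and Yu \cite{WY} treated information given by a fixed sub-filtration. Xiong, Zhang and Zhuang \cite{XZZ} gave each player a separate observation equation, driven by the controlled state, and proved a maximum principle. Their verification theorem requires convexity and concerns observations which the controls do not affect, as does their financial example. Two questions therefore remain when the observations do respond to the controls. Does an equilibrium exist, and does the maximum principle identify it? The obstacle is that a deviation changes what the opponents believe, so that each player must forecast the forecasts of the others \cite{Townsend}. In the linear-quadratic-Gaussian case, Babichenko \cite{Bab} reduces the search for linear equilibria to a deterministic fixed point problem, verifies that its solutions are Nash equilibria, and computes them numerically. That reduction rests on Gaussian filtering. We know of no earlier existence and uniqueness theorem for exact equilibria of nonlinear games of this kind on an arbitrary horizon.

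Small private noise need not be a small perturbation of a game. It can destroy the value of commitment \cite{Bagwell}, and it can destroy public equilibria of repeated games \cite{ST}. Through beliefs about beliefs, behavior on very unlikely events can determine behavior elsewhere \cite{Rub}. Ex ante robustness, in the sense of Kajii and Morris \cite{KM}, describes play outside an event of small probability. For uniqueness one must also control play on that event.

In this article we answer both questions for precise observations and any fixed horizon. We assume that the state lives on a torus, the hidden noise is nondegenerate, the sensors are bi-Lipschitz, and bounded controls act affinely on the drifts only. The generators of the costs are independent of $z$, strongly convex in the player's own control, and free of cross terms between that control and the others. Under these hypotheses, stated as (H1) and (H2) below, \emph{the game has exactly one Nash equilibrium when the observation noises are small, and it is the only solution of the maximum principle} (Theorem \ref{main}). No regularity or finite memory is imposed on strategies. The noise threshold does not depend on the ratios of the noise levels or on the players' initial private information.

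The main tool is Lemma \ref{transfer}. Suppose that, after every private history, a player expects a bounded nonnegative process that he observes to have a small future integral. The lemma shows that this integral is also small in expectation given the \emph{true} history, even if his present belief is entirely wrong. The constant is independent of the noise level and of all strategies. This permits estimates of BMO type across $N$ filtrations, none of which contains another. The proof adapts the coupling by change of measure used for Harnack inequalities \cite{ATW,Wang}.

The rest of section 1 formulates the game. Section 2 contains the necessary condition, the sufficient condition, and the existence and uniqueness theorem. Section 3 gives a first order expansion of the equilibrium in a game between two managers.

\subsection{Basic notions}

Fix $T>0$ and $N\ge1$. Let $\TT=\R^d/(2\pi\mathbb Z)^d$, with distance $\dist$. Functions on $\TT$ are identified with periodic functions on $\R^d$. A complete probability space $(\Omega,\F,\PP)$ carries an initial state $x_0\in\TT$ and initial private signals $\theta=(\theta_1,\dots,\theta_N)$ with values in Polish spaces. The law of $(x_0,\theta)$ is arbitrary, and a constant $\theta_i$ means that there is no signal. The space also carries a standard Brownian motion $B=(B_0,B_1,\dots,B_N)$ on $[0,\infty)$, independent of $(x_0,\theta)$. Here $B_0$ has dimension $d$ and $B_i$ has dimension $m_i$. We let $\{\F_t\}$ be the usual augmentation of the filtration generated by $x_0,\theta$ and $B$.

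The noise levels are $\eps_1,\dots,\eps_N\in(0,1]$, and we put
\[
\eps=\max_i\eps_i,\qquad \eta=\eps\,(1+\log(1/\eps)).
\]
Positive constants $C,c$ may change from line to line. They depend only on $T,N$ and the data in the hypotheses. They never depend on the $\eps_i$, on the controls, or on the law of $(x_0,\theta)$. Controls which agree $dt\times d\PP$-a.e.\ are identified.

\subsection{Problem formulation}

Player $i$ chooses $v_i(t)\in U_i$. We write $v=(v_1,\dots,v_N)$ and $U=U_1\times\dots\times U_N$. The forward-backward system is
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx(t)&=b(t,x(t),v(t))dt+\sigma(t,x(t))dW^v_0(t)+\sum_{j=1}^N\sigma_j(t,x(t))dW^v_j(t),\\
-dy_i(t)&=f_i(t,x(t),y_i(t),v(t))dt-z_i(t)\cdot dW^v(t),\\
x(0)&=x_0,\qquad y_i(T)=g_i(x(T))\qquad(i=1,\dots,N),
\end{aligned}
\right.
\end{equation}
where $W^v=(W^v_0,\dots,W_N^v)$ and each $y_i$ is scalar. Player $i$ observes $\theta_i$ and
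\begin{equation}\label{obs}
dY_i(t)=\big[\eps_i^{-1}h_i(x(t))+b_i(t,x(t),v(t))\big]dt+dW_i^v(t),\qquad Y_i(0)=0 .
\end{equation}
As in \cite{XZZ}, the observation noises may drive the state, and the controls may appear in the observations.

\medskip
\textbf{Hypothesis (H1).} Each $U_i$ is a compact convex subset of a Euclidean space, with nonempty interior. The maps $b,b_i,\sigma,\sigma_j$ are Lipschitz on $[0,T]\times\TT\times U$ or $[0,T]\times\TT$, and $b,b_i$ are affine in $v$. The $d\times d$ matrix $\sigma(t,x)$ is invertible everywhere. Each $h_i:\TT\to\R^{m_i}$ satisfies
\[
c\dist(x,x')\le|h_i(x)-h_i(x')|\le C\dist(x,x').
\]

\textbf{Hypothesis (H2).} Each $g_i$ belongs to $C^3(\TT)$. Each $f_i:[0,T]\times\TT\times\R\times U\to\R$ is differentiable in $(y,v_i)$, and $f_i,f_{iy},f_{iv_i}$ are Lipschitz in all variables. The gradient $f_{iv_i}$ does not depend on $v_j$ for $j\neq i$, and for some $\mu>0$,
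\[
\big(f_{iv_i}(t,x,y,a)-f_{iv_i}(t,x,y,a')\big)\cdot(a-a')\ge\mu|a-a'|^2\qquad(a,a'\in U_i).
\]

Following \cite{XZZ}, we use Girsanov's theorem to remove the circular dependence between controls and observations. Our reference measure differs from theirs, since it also removes the drift of the state. Put
\[
\Sigma=(\sigma,\sigma_1,\dots,\sigma_N),\qquad 
\beta=\Big(\sigma^{-1}\big(b-\textstyle\sum_j\sigma_jb_j\big),\,b_1,\dots,b_N\Big),
\]
so that $\Sigma\beta=b$. For $t>T$ set $\Sigma(t,\cdot)=\Sigma(T,\cdot)$ and $\beta=0$. Define $x$ and $Y_i$ once and for all by
\begin{equation}\label{ref}
dx=\Sigma(t,x)dB,\quad x(0)=x_0,\qquad dY_i=\eps_i^{-1}h_i(x)dt+dB_i,\quad Y_i(0)=0 .
\end{equation}
Let $\{\F^i_t\}$ be the usual augmentation of the filtration generated by $\theta_i$ and $Y_i$. The admissible set $\U_i$ consists of all $\F^i_t$-progressive $U_i$-valued processes, and $\U=\U_1\times\dots\times\U_N$.

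We call any $\F_t$-progressive $U$-valued process a \emph{profile}, whether or not it is admissible. For a profile $v$ let
\[
dZ^v=Z^v\beta(t,x,v)\cdot dB,\quad Z^v(0)=1,\qquad d\PP^v=Z^v(T)d\PP,\qquad W^v=B-\int_0^\cdot\beta(s,x,v)ds .
\]
Since $\beta$ is bounded, $W^v$ is a Brownian motion under $\PP^v$, and each real power of $Z^v(T)/Z^v(t)$ has a bounded conditional expectation given $\F_t$. The forward equation in \eqref{state} and equation \eqref{obs} hold. With the Hamiltonian
\[
H_i(t,x,y,z,v)=f_i(t,x,y,v)+z\cdot\beta(t,x,v),
\]
the backward equation reads $-dy_i=H_i(t,x,y_i,z_i,v)dt-z_i\cdot dB$. It has a unique square integrable solution $(y_i^v,z_i^v)$, and the standard estimates give
\begin{equation}\label{bdd}
|y_i^v(t)|+\E\Big[\int_t^T|z_i^v|^2ds\,\Big|\,\F_t\Big]\le C .
\end{equation}
The cost of player $i$ is $J_i(v)=\E[y_i^v(0)]$. If $f_i$ does not depend on $y$, this is the usual cost $\E^v[\int_0^Tf_i\,dt+g_i(x(T))]$, where $\E^v$ is the expectation under $\PP^v$.

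\medskip
\textbf{Problem (NEP).} Find a Nash equilibrium, that is, $u\in\U$ such that
\[
J_i(u)=\min_{v_i\in\U_i}J_i(v_i,u_{-i})\qquad(i=1,\dots,N).
\]
When player $i$ deviates, the other players keep their rules as functionals of their own observations. The law of these observations changes, so they do react to the deviation.

We shall compare this game with the fully observed one. By (H2), $v_i\mapsto H_i(t,x,y,z,v)$ has a unique minimizer $\mathsf a_i(t,x,y,z)\in U_i$. It does not depend on $v_{-i}$, and it is Lipschitz on bounded sets. The Nash system is
\begin{equation}\label{nash}
\left\{
\begin{aligned}
&\partial_tV_i+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top D^2V_i)+H_i(t,x,V_i,\Sigma^\top\nabla V_i,\alpha(t,x))=0,\qquad V_i(T,\cdot)=g_i,\\
&\alpha_i(t,x)=\mathsf a_i(t,x,V_i,\Sigma^\top\nabla V_i)\qquad(i=1,\dots,N).
\end{aligned}
\right.
\end{equation}
The following fact is classical, cf.\ \cite{Friedman,BF}.

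\begin{lem}\label{pde}
Under (H1) and (H2), system \eqref{nash} has a unique solution $V\in C^{1,2}([0,T]\times\TT;\R^N)$. In particular $V$, $\Sigma^\top\nabla V$ and $\alpha$ are bounded and Lipschitz in $x$, uniformly in $t$.
\end{lem}
\begin{proof}
The nonlinear term of the $i$-th equation is $f_i(t,x,V_i,\alpha)+b(t,x,\alpha)\cdot\nabla V_i$, with $\alpha\in U$. Thus each $V_i$ solves a scalar linear uniformly parabolic equation with bounded lower order coefficients and bounded source. This gives an a priori $W^{1,2}_p$ bound for $p>d+2$ \cite[Ch.~IV]{LSU}, which persists when the nonlinearity and the terminal data are multiplied by a parameter in $[0,1]$. The Leray--Schauder theorem in $C([0,T];C^1(\TT;\R^N))$ gives a solution with $V,\nabla V$ H\"older continuous. Schauder estimates make it classical. Uniqueness holds because the nonlinearity is Lipschitz on bounded sets.
\end{proof}

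We also write $\alpha$ for the profile $\alpha(t,x(t))$. By It\^o's formula, $y_i^\alpha=V_i(t,x(t))$ and $z_i^\alpha=\Sigma^\top\nabla V_i(t,x(t))$. By the comparison theorem for BSDEs, $\alpha$ is an equilibrium of the fully observed game from every initial time and state. We call it the Markov perfect equilibrium. In general it is not admissible in Problem (NEP).

\section{Maximum principle}

Hypotheses (H1) and (H2) are in force throughout this section.

\subsection{Private and true beliefs}

We write $\E^v_t=\E^v[\,\cdot\,|\F_t]$ and $\pi_t^{v,i}=\E^v[\,\cdot\,|\F^i_t]$. For a process $\phi$, we denote by $\pi^{v,i}\phi$ a progressive version of $t\mapsto\pi^{v,i}_t\phi(t)$. For progressive $\phi\ge0$ put
\[
\car{\phi}_v=\sup_{t\le T}\Big\|\E^v_t\int_t^T\phi\,ds\Big\|_{L^\infty},\qquad
\car{\phi}_{v,i}=\sup_{t\le T}\Big\|\pi^{v,i}_t\int_t^T\phi\,ds\Big\|_{L^\infty}.
\]
We write $\car\phi$ for the first quantity computed under $\PP$. The next lemma collects standard facts from BMO theory \cite{Kaz}.

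\begin{lem}\label{bmo}
Let $v$ be a profile and let $\phi\ge0$ be $\F_t$-progressive.

(i) If $\phi$ is $\F_t^i$-progressive and $\car\phi_{v,i}\le K$ with $K>0$, then $\pi^{v,i}_t\exp(\frac1{2K}\int_t^T\phi\,ds)\le2$.

(ii) We have $c\car\phi\le\car\phi_v\le C\car\phi$ and $\car{\pi^{v,i}\phi}_{v,i}\le C\car\phi$.

(iii) If $D$ is continuous and adapted, then $\E^v\int_0^TD^2\phi\,dt\le C\car\phi\,\E^v\sup_{t\le T}D(t)^2$. The same holds under $\PP$.
\end{lem}
\begin{proof}
Write $(\int_t^T\phi\,ds)^k$ as $k!$ times an integral over ordered times, and condition successively. If the conditional first moments are at most $K$, in a filtration to which $\phi$ is adapted, then the conditional $k$-th moments are at most $k!K^k$. This proves (i). The case $k=2$ and the Cauchy--Schwarz inequality give the first part of (ii). The second part follows from the tower property.

For (iii), let $A(t)=\sup_{s\le t}D(s)^2$ and $A(0-)=0$. Then $\int_0^TA\phi\,dt=\int_{[0,T]}(\int_t^T\phi\,ds)\,dA(t)$. Under the expectation, the inner integral may be replaced by its optional projection.
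\end{proof}

Each player has a rough estimate of the state which requires no knowledge of the strategies. For $t\ge\eps_i$ let $\hat x_i(t)$ be a Borel selection of a minimizer of
\[
a\mapsto\big|h_i(a)-\big(Y_i(t)-Y_i(t-\eps_i)\big)\big|,\qquad a\in\TT .
\]
For $t<\eps_i$ let $\hat x_i(t)$ be any fixed point of $\TT$. Put $e_i(t)=\dist(x(t),\hat x_i(t))$.

\begin{lem}\label{est}
There is $c_0>0$ such that, for every profile $v$ and every $t\geq\eps_i$,
\[
\E^v_{t-\eps_i}\exp\big(c_0e_i(t)^2/\eps_i\big)\le2 .
\]
Consequently $\car{e_i^2}\le C\eps_i$.
\end{lem}
\begin{proof}
By \eqref{ref} and the bi-Lipschitz property,
\[
e_i(t)\le C\sup_{t-\eps_i\le s\le t}\dist\big(x(s),x(t-\eps_i)\big)+C|B_i(t)-B_i(t-\eps_i)| .
\]
Under $\PP^v$, both $x$ and $B_i$ have bounded drift and diffusion coefficients. The exponential martingale inequality gives the first claim. For the second, use the boundedness of $e_i$ on $[t,t+\eps_i]$ and the first claim afterwards.
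\end{proof}

In the next two lemmas we fix $i$ and a profile $v$, and write $\pi=\pi^{v,i}$. Let $\nu_t$ be the conditional law of $x(t)$ given $\F^i_t$ under $\PP^v$. We measure the actual error in this belief by
\[
S(t)=\frac1{\eps_i}\int_\TT\dist(x(t),a)^2\,\nu_t(da)\quad(t\le T),\qquad S(t)=0\quad(t>T).
\]
Since $\TT$ is compact, $S(t)\le C/\eps_i$.

\begin{lem}\label{harnack}
For $t\le T$ and every $\F^i_T$-measurable $A\ge0$,
\[
\E^v_tA\le\log\pi_t(e^A)+C(1+S(t)).
\]
\end{lem}
\begin{proof}
We may assume that $A$ is bounded. Let $\chi=(\theta_i,Y_i(\cdot\wedge t))$, and let $Y^+$ be the path $Y_i(s)-Y_i(t)$, $t\le s\le T+1$. Then $A=\Psi(\chi,Y^+)$ a.s., with $\Psi$ bounded and Borel. Let $Q_a$ be the law of $Y^+$ when \eqref{ref} is started from the state $a$ at time $t$ and $B$ is a Brownian motion. Put $\Phi(\chi,a)=\int e^{\Psi(\chi,\cdot)/2}dQ_a$. By the Markov property under $\PP$ and the Cauchy--Schwarz inequality,
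\begin{equation}\label{h1}
\Phi(\chi,x(t))=\E[e^{A/2}|\F_t]\le C(\E^v_te^A)^{1/2}.
\end{equation}
We claim that, for every $\F_t$-measurable $a\in\TT$,
\begin{equation}\label{h2}
\E^v_tA\le2\log\Phi(\chi,a)+C\big(1+\dist(x(t),a)^2/\eps_i\big).
\end{equation}

To prove this, we construct a state which starts at $a$ and produces the same observations as $x$. Lift $x$ and $a$ to $\R^d$ so that $|a-x(t)|=\dist(x(t),a)$. On $[t,t+\eps_i)$ put $\ell(s)=1-(s-t)/\eps_i$ and solve
\[
dM=\ell^{-1}\big[\Sigma(s,x+\ell M)-\Sigma(s,x)\big]dB,\qquad M(t)=a-x(t).
\]
The coefficient is uniformly Lipschitz in $M$ and vanishes at $M=0$. Hence $\E^v_t\sup_s|M(s)|^2\le C|a-x(t)|^2$. On this interval define $x'=x+\ell M$ and
\[
\vartheta_i=\eps_i^{-1}\big(h_i(x)-h_i(x')\big),\qquad
\vartheta_0=-\sigma(s,x')^{-1}\big(\eps_i^{-1}M+\sigma_i(s,x')\vartheta_i\big),\qquad \vartheta_j=0\quad(j\ne0,i).
\]
From time $t+\eps_i$ on, put $x'=x$ and $\vartheta=0$. With $B'=B+\int_t^\cdot\vartheta\,ds$ we have, on $[t,T+1]$,
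\[
dx'=\Sigma(s,x')dB',\quad x'(t)=a,\qquad dY_i=\eps_i^{-1}h_i(x')ds+dB_i' .
\]
Moreover $dB'=dW^v+(\beta+\vartheta)ds$ and $|\vartheta|\le C|M|/\eps_i$, so
\[
\E^v_t\int_t^{T+1}|\beta+\vartheta|^2ds\le C\big(1+|a-x(t)|^2/\eps_i\big).
\]
If $\int|\vartheta|^2ds$ is bounded, Girsanov's theorem makes $B'$ a Brownian motion after time $t$, and $Y^+$ then has conditional law $Q_a$. Jensen's inequality, as in the elementary half of \cite{BD}, gives
\begin{align*}
\log\Phi(\chi,a)&=\log\E^v_t\exp\Big(\frac A2-\int_t^{T+1}(\beta+\vartheta)\cdot dW^v-\frac12\int_t^{T+1}|\beta+\vartheta|^2ds\Big)\\
&\ge\frac12\E^v_tA-\frac12\E^v_t\int_t^{T+1}|\beta+\vartheta|^2ds .
\end{align*}
In general, stop $\vartheta$ when $\int|\vartheta|^2ds$ reaches $k$. Apply the same argument to the solution of \eqref{ref} which starts from $a$ and is driven by the resulting $B'$. By pathwise uniqueness its observation equals $Y^+$ unless stopping occurs. Since $\Psi$ is bounded, we may let $k\to\infty$. This proves \eqref{h2}.

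Represent $\nu_t$ as the image of Lebesgue measure on $[0,1]$ under a jointly measurable family of $\F^i_t$-measurable points $a(r)$, and integrate \eqref{h2} in $r$. Since $\chi$ is $\F^i_t$-measurable, the first term becomes $\pi_t[2\log\Phi(\chi,x(t))]$. By \eqref{h1} and Jensen's inequality, this is at most $C+\log\pi_t(e^A)$.
\end{proof}

The term $S(t)$ can be of order $1/\eps_i$. We now apply Lemma \ref{harnack} to the player's own estimate of his error, and deduce that a wrong belief is corrected in time $O(\eta)$.

\begin{lem}\label{transfer}
If $\phi$ is $\F^i_t$-progressive and $0\le\phi\le L$ for a constant $L$, then
\[
\car\phi\le C\big(\car\phi_{v,i}+L\eta\big).
\]
\end{lem}
\begin{proof}
For $\eps_i\le s\le T$ put $D(s)=\pi_s(e_i(s)^2)/\eps_i$. The triangle inequality through $\hat x_i(s)$ gives
\[
S(s)\le2e_i(s)^2/\eps_i+2D(s).
\]
Fix $t\le T$ and an integer $m\geq1$, and let $s_k=t+k\eps_i$. If $s_k\le T$, Jensen's inequality and Lemma \ref{est} give $\pi_{s_{k-1}}\exp(c_0D(s_k))\le2$. Hence
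\[
A=c_0\sum_{1\le k\le m,\ s_k\le T}D(s_k)\qquad\text{satisfies}\qquad \pi_t(e^A)\le2^m .
\]
By Lemmas \ref{est} and \ref{harnack}, there is $C_1$ independent of $m$ such that
\[
\frac1m\sum_{k=1}^m\E^v_tS(t+k\eps_i)\le C_1+\frac{C_1}mS(t).
\]
This is trivially true for $t>T$ as well. Fix $m=\lceil2C_1\rceil$ and iterate $r=\lceil\log_2(2/\eps_i)\rceil$ times. We obtain
\begin{equation}\label{recover}
\frac1{m^r}\sum_{k_1,\dots,k_r=1}^m\E^v_tS\big(t+(k_1+\dots+k_r)\eps_i\big)\le2C_1+2^{-r}S(t)\le C .
\end{equation}

Let $K>\car\phi_{v,i}$. For $s\le T$, Lemma \ref{bmo}(i) and Lemma \ref{harnack}, with $A=\frac1{2K}\int_s^T\phi$, give $\E^v_s\int_s^T\phi\le CK(1+S(s))$. Each time $s$ which occurs in \eqref{recover} satisfies $s-t\le mr\eps_i\le C\eta$. For each of them, therefore,
\[
\E^v_t\int_t^T\phi\le CL\eta+CK\big(1+\E^v_tS(s)\big).
\]
Average over $k_1,\dots,k_r$, and use \eqref{recover} and Lemma \ref{bmo}(ii).
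\end{proof}

\subsection{Variational equation}

For a profile $u$ put
\[
H_i^u(t,v)=H_i(t,x(t),y_i^u(t),z_i^u(t),v),\qquad 
\Delta^u=\sum_{i=1}^N\big(|y_i^u-y_i^\alpha|+|z_i^u-z_i^\alpha|\big).
\]
By \eqref{bdd}, $\car{(\Delta^u)^2}\le C$. Let $v$ be a second profile. The differences $\delta y_i=y_i^v-y_i^u$ and $\delta z_i=z_i^v-z_i^u$ satisfy
\begin{equation}\label{var}
-d\,\delta y_i=\big[a_i^{v,u}\delta y_i+H_i^u(t,v)-H_i^u(t,u)\big]dt-\delta z_i\cdot dW^v,\qquad\delta y_i(T)=0,
\end{equation}
where $a_i^{v,u}=\int_0^1f_{iy}(t,x,y_i^u+r\delta y_i,v)dr$. We introduce the adjoint processes
\[
p_i^{v,u}(t)=\exp\int_0^ta_i^{v,u}ds,\qquad p_i^u=p_i^{u,u}.
\]
They lie between $c$ and $C$. Equation \eqref{var} gives the exact formula
\begin{equation}\label{diff}
J_i(v)-J_i(u)=\E^v\int_0^Tp_i^{v,u}\big[H_i^u(t,v)-H_i^u(t,u)\big]dt .
\end{equation}

For a parameter $\lambda>0$ let
\[
\rho(t)=e^{\lambda(t-T)},\qquad\|\phi\|_v^2=\E^v\int_0^T\rho|\phi|^2dt,\qquad I_v(\phi)=\E^v\int_0^T|\phi|^2dt .
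\]
Constants which may depend on $\lambda$ are written $C_\lambda$.

\begin{lem}\label{back}
There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and all profiles $u,v$,
\begin{gather}
\rho(t)|y^v(t)-y^\alpha(t)|^2+\E^v_t\int_t^T\rho(\Delta^v)^2ds\le\frac C\lambda\E^v_t\int_t^T\rho|v-\alpha|^2ds,\label{b1}\\
\E^v\sup_{t\le T}|\delta y_i(t)|^2\le CI_v(v-u),\label{b2}\\
\|\delta y_i\|_v^2+\|\delta z_i\|_v^2\le\Big(\frac C\lambda+C_\lambda\car{(\Delta^u)^2}^{1/2}\Big)\|v-u\|_v^2 .\label{b3}
\end{gather}
\end{lem}
\begin{proof}
Since $z^\alpha$ is bounded, $|H^u_i(t,v)-H^u_i(t,u)|\le C(1+\Delta^u)|v-u|$. For large $\lambda$, It\^o's formula and Young's inequality give
\begin{equation}\label{ito}
\begin{aligned}
\rho(t)|\delta y_i(t)|^2+\int_t^T\rho\big(|\delta y_i|^2+|\delta z_i|^2\big)ds
\le{}&\frac C\lambda\int_t^T\rho|v-u|^2ds+C\int_t^T|\delta y_i|\Delta^u|v-u|ds\\
&-2\int_t^T\rho\,\delta y_i\,\delta z_i\cdot dW^v .
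\end{aligned}
\end{equation}
For $u=\alpha$ we have $\Delta^u=0$, and \eqref{b1} follows.

In general let $X=\E^v\sup_t|\delta y_i|^2$, which is finite, and $I=I_v(v-u)$. By Lemma \ref{bmo}(iii),
\[
\E^v\int_0^T|\delta y_i|\Delta^u|v-u|dt\le C\big(\car{(\Delta^u)^2}XI\big)^{1/2}.
\]
Use \eqref{ito} with $\lambda=\lambda_0$, first in expectation and then with the Burkholder--Davis--Gundy inequality. This gives $X\le CI+C(XI)^{1/2}$, which implies \eqref{b2}. Inserting $X\le CI$ in the expectation of \eqref{ito} gives \eqref{b3}.
\end{proof}

\begin{lem}\label{hell}
Let $(\Lambda,\Lambda')$ be one of the pairs $(Z^v,Z^u)$, $(Z^vp_i^v,Z^up_i^u)$ and $(Z^vp_i^{v,u},Z^up_i^u)$. Then
\[
\E\sup_{t\le T}\big|\sqrt{\Lambda(t)}-\sqrt{\Lambda'(t)}\big|^2\le CI_v(v-u).
\]
\end{lem}
\begin{proof}
The process $R=\sqrt\Lambda$ starts at $1$ and satisfies
\[
dR=\tfrac12R\,\beta(t,x,v)\cdot dB+R\big(\tfrac12a-\tfrac18|\beta(t,x,v)|^2\big)dt,
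\]
where $a$ is $0$, $a_i^{v,v}$ or $a_i^{v,u}$, respectively. The process $R'=\sqrt{\Lambda'}$ satisfies a similar equation. The coefficients of the two equations are bounded, and differ by at most $C(|v-u|+|\delta y_i|)$. Hence $R-R'$ solves a linear equation with bounded coefficients and with sources bounded by $CR(|v-u|+|\delta y_i|)$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\E\sup_t|R-R'|^2\le C\E\int_0^T\Lambda\big(|v-u|^2+|\delta y_i|^2\big)dt .
\]
We conclude by $\Lambda\le CZ^v$ and \eqref{b2}.
\end{proof}

\subsection{A necessary condition (maximum principle)}

The gradient of $H_i^u$ in $v_i$, at the point $a\in U_i$, is
\[
G_i^u(t,a)=f_{iv_i}(t,x(t),y_i^u(t),a)+\beta_{v_i}(t,x(t))^\top z_i^u(t).
\]
The following condition is the counterpart, under our reference measure, of the maximum principle in \cite{XZZ}; see also \cite{DV,Ch}. It needs no smallness of $\eps$.

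\begin{theorem}\label{nec}
Suppose (H1) and (H2) hold. If $u$ is a Nash equilibrium, then, $dt\times d\PP$-a.e.,
\begin{equation}\label{mp}
\E^u\big[p_i^u(t)G_i^u(t,u_i(t))\,\big|\,\F^i_t\big]\cdot(a-u_i(t))\ge0\qquad(a\in U_i,\ i=1,\dots,N).
\end{equation}
\end{theorem}
\begin{proof}
Let $v_i\in\U_i$ and $v^r=(u_i+r(v_i-u_i),u_{-i})$. Apply \eqref{diff} to $v^r$, divide by $r$, and let $r\downarrow0$. The difference quotients of $H^u_i$ converge, and are dominated by $C(1+|z_i^u|)$. The weights $Z^{v^r}p_i^{v^r,u}$ are bounded in every $L^p(dt\times d\PP)$, $p<\infty$. By Lemma \ref{hell} they therefore converge in $L^2$ to $Z^up_i^u$. Thus
\[
\E^u\int_0^Tp_i^uG_i^u(t,u_i)\cdot(v_i-u_i)dt\ge0 .
\]
Choose $v_i=a$ on an arbitrary $\F^i_t$-progressive set and $v_i=u_i$ elsewhere. Letting $a$ range over a countable dense subset of $U_i$ gives \eqref{mp}.
\end{proof}

We write \eqref{mp} as a fixed point equation. For $u\in\U$, let $\M_iu$ be the minimizer over $w\in\U_i$ of
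\[
\E^u\int_0^Tp_i^uH_i^u\big(t,(w,u_{-i})\big)dt .
\]
This functional is continuous and strongly convex on a closed convex subset of $L^2(dt\times d\PP^u)$, so the minimizer exists and is unique. By the localization just used, $w=\M_iu$ is characterized by
\begin{equation}\label{vi}
n(t)\cdot(a-w(t))\ge0\quad(a\in U_i),\qquad\text{where}\quad n=\frac{\pi^{u,i}\big(p_i^uG_i^u(\cdot,w)\big)}{\pi^{u,i}(p_i^u)} .
\end{equation}
With $\M=(\M_1,\dots,\M_N)$, condition \eqref{mp} says exactly that $\M u=u$.

\subsection{Variational inequality}

We first locate all fixed points of $\M$. Define the observable gradient
\[
\hat G_i(t,a)=f_{iv_i}\big(t,\hat x_i,V_i(t,\hat x_i),a\big)+\big(\beta_{v_i}^\top\Sigma^\top\nabla V_i\big)(t,\hat x_i).
\]
It is bounded, and $|G_i^u(t,a)-\hat G_i(t,a)|\le C(\Delta^u+e_i)$. For $w$ and $n$ as in \eqref{vi}, it follows that
\begin{equation}\label{nG}
|n-\hat G_i(\cdot,w)|\le C\pi^{u,i}(\Delta^u+e_i).
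\end{equation}

\begin{lem}\label{apriori}
There are constants $C_0$ and $\lambda_1\ge\lambda_0$ such that, for $\lambda\ge\lambda_1$ and $u\in\U$,
\begin{equation}\label{half}
\car{\rho|\M u-\alpha|^2}\le\tfrac12\car{\rho|u-\alpha|^2}+C_0\eta .
\end{equation}
\end{lem}
\begin{proof}
Let $w=\M_iu$ and $\hat\alpha=\alpha_i(t,\hat x_i)$. By the definition of $\alpha_i$, we have $\hat G_i(t,\hat\alpha)\cdot(w-\hat\alpha)\ge0$. Strong monotonicity and \eqref{vi} give
\[
\mu|w-\hat\alpha|^2\le\hat G_i(t,w)\cdot(w-\hat\alpha)\le\big(\hat G_i(t,w)-n\big)\cdot(w-\hat\alpha).
\]
By \eqref{nG} and Lemma \ref{pde},
\begin{equation}\label{point}
|w-\hat\alpha|\le C\pi^{u,i}(\Delta^u+e_i),\qquad|\hat\alpha-\alpha_i|\le Ce_i .
\end{equation}
The process $\phi=\rho|w-\hat\alpha|^2$ is $\F^i_t$-progressive and bounded independently of $\lambda$. Lemma \ref{bmo}(ii), Lemma \ref{est} and \eqref{b1} give
\[
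\car\phi_{u,i}\le C\car{\rho(\Delta^u)^2}+C\eps\le\frac C\lambda\car{\rho|u-\alpha|^2}+C\eps .
\]
Apply Lemma \ref{transfer} to $\phi$, use the second inequality in \eqref{point}, and sum over $i$. Then take $\lambda_1$ large.
\end{proof}

For $\lambda\ge\lambda_1$ let
\[
\K=\big\{u\in\U:\ \car{\rho|u-\alpha|^2}\le4C_0\eta\big\}.
\]
Since controls are bounded, \eqref{half} shows that $\K$ contains every fixed point of $\M$, that $\M\K\subset\K$, and that every orbit of $\M$ enters $\K$. By \eqref{b1},
\begin{equation}\label{small}
\car{|u-\alpha|^2}+\car{(\Delta^u)^2}\le C_\lambda\eta\qquad(u\in\K).
\end{equation}

Inequality \eqref{vi} is computed with the beliefs generated by $u$. The next lemma shows that it remains true, up to a small quadratic error, under the beliefs generated by any other profile.

\begin{lem}\label{robust}
Let $u\in\K$ and $w=\M_iu$. Let $v\in\U$ and $w'\in\U_i$. Let $p$ be $p_i^v$ or $p_i^{v,u}$, and let $\omega$ be the function $1$ or $\rho$. Then
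\[
\E^v\int_0^T\omega\,p\,G_i^u(t,w)\cdot(w'-w)dt\ge-C_\lambda\sqrt\eta\,\big(I_v(v-u)+I_v(w'-w)\big).
\]
\end{lem}
\begin{proof}
Write $G=G_i^u(t,w)$ and $\hat G=\hat G_i(t,w)$, and let $n$ be as in \eqref{vi}. Since Lemma \ref{transfer} concerns bounded processes, we truncate:
\[
r=|n-\hat G|\wedge1,\qquad\bar n=n\,1_{\{r<1\}},\qquad k=|G-\bar n| .
\]
As $\hat G$ is bounded, we have $k\le C(\Delta^u+e_i+r)$ both on $\{r<1\}$ and on $\{r=1\}$. By \eqref{nG} and \eqref{small}, $\car{r^2}_{u,i}\le C_\lambda\eta$. Lemma \ref{transfer} gives $\car{r^2}\le C_\lambda\eta$. Therefore
\begin{equation}\label{k}
\car{k^2}\le C_\lambda\eta,\qquad\car k\le C_\lambda\sqrt\eta .
\end{equation}

Put $\Lambda=Z^vp$ and $\Lambda'=Z^up_i^u$, and split
\[
\Lambda G=(\Lambda-\Lambda')(G-\bar n)+\Lambda'(G-\bar n)+\Lambda\bar n .
\]
Both $\bar n$ and $n-\bar n$ are nonnegative multiples of $n$. Hence \eqref{vi} gives $\bar n\cdot(w'-w)\ge0$ and, for a.e.\ $t$,
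\[
\E\big[\Lambda'(G-\bar n)\cdot(w'-w)\big]=\E^u\big[\pi^{u,i}(p_i^u)\,(n-\bar n)\cdot(w'-w)\big]\ge0 .
\]
The quantity to be estimated is thus at least $-\E\int_0^T|\Lambda-\Lambda'|\,k\,|w'-w|dt$.

Let $D=\sqrt\Lambda-\sqrt{\Lambda'}$. Then $|\Lambda-\Lambda'|\le2|D|\sqrt\Lambda+D^2$, and so
\[
\E\int_0^T|\Lambda-\Lambda'|\,k\,|w'-w|dt\le C\Big(\E\int_0^TD^2k^2dt\Big)^{1/2}I_v(w'-w)^{1/2}+C\E\int_0^TD^2k\,dt .
\]
Lemma \ref{bmo}(iii), \eqref{k} and Lemma \ref{hell} finish the proof.
\end{proof}

\subsection{A sufficient condition (verification theorem)}

\begin{theorem}\label{suff}
Suppose (H1) and (H2) hold. There are constants $\bar\eps,c>0$ with the following property. If $\eps\le\bar\eps$ and $u\in\U$ satisfies \eqref{mp}, then for every $i$ and every $v=(v_i,u_{-i})$ with $v_i\in\U_i$,
\[
J_i(v)-J_i(u)\ge c\,\E^v\int_0^T|v_i-u_i|^2dt .
\]
In particular $u$ is a strict Nash equilibrium.
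\end{theorem}
\begin{proof}
Take $\lambda=\lambda_1$. Since $\M u=u$, we have $u\in\K$. By (H2),
\[
H_i^u(t,v)-H_i^u(t,u)\ge G_i^u(t,u_i)\cdot(v_i-u_i)+\tfrac\mu2|v_i-u_i|^2 .
\]
Insert this in \eqref{diff}, and apply Lemma \ref{robust} with $w=u_i$, $w'=v_i$, $p=p_i^{v,u}$ and $\omega=1$. We get $J_i(v)-J_i(u)\ge(c-C\sqrt\eta)I_v(v_i-u_i)$, and $\eta\to0$ as $\eps\to0$.
\end{proof}

\subsection{Existence and uniqueness of the equilibrium}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose (H1) and (H2) hold. There are $\eps_*>0$ and $C$, depending only on $T,N$ and the data in these hypotheses, such that the following holds whenever $\max_i\eps_i\le\eps_*$, for every law of $(x_0,\theta)$.

(i) Problem (NEP) has exactly one Nash equilibrium $u\in\U$. It is the only admissible solution of the maximum principle \eqref{mp}.

(ii) For every $u^0\in\U$, the iterates $u^{k+1}=\M u^k$ satisfy $\E\int_0^T|u^k-u|dt\le C2^{-k/2}$.

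(iii) For every $t\le T$, almost surely,
\[
\sum_{i=1}^N|y_i^u(t)-V_i(t,x(t))|^2+\E^u\Big[\int_t^T|u(s)-\alpha(s,x(s))|^2ds\,\Big|\,\F_t\Big]\le C\eps\big(1+\log(1/\eps)\big).
\]
Moreover $\E^u\int_0^T|u-\alpha|^2dt\le C\eps$.
\end{theorem}
\begin{proof}
\emph{Step 1: a contraction estimate.} Let $u\in\K$ and $v\in\U$, and put $w=\M_iu$ and $w'=\M_iv$. Strong monotonicity, and \eqref{vi} for $v$, give
\begin{align*}
c\|w'-w\|_v^2&\le\E^v\int_0^T\rho\,p_i^v\big(G_i^v(t,w')-G_i^v(t,w)\big)\cdot(w'-w)dt\\
&\le-\E^v\int_0^T\rho\,p_i^vG_i^v(t,w)\cdot(w'-w)dt .
\end{align*}
We have $|G_i^v(t,w)-G_i^u(t,w)|\le C(|\delta y_i|+|\delta z_i|)$. By Lemma \ref{robust} and Young's inequality,
\[
\|w'-w\|_v^2\le C\big(\|\delta y_i\|_v^2+\|\delta z_i\|_v^2\big)+C_\lambda\sqrt\eta\,\big(\|v-u\|_v^2+\|w'-w\|_v^2\big).
\]
By \eqref{b3} and \eqref{small}, the first term is at most $(C/\lambda+C_\lambda\sqrt\eta)\|v-u\|_v^2$. Sum over $i$. First fix $\lambda\ge\lambda_1$ large, and then take $\eps_*\le\bar\eps$ small. We obtain
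\begin{equation}\label{contr}
\|\M v-\M u\|_v\le\tfrac14\|v-u\|_v\qquad(u\in\K,\ v\in\U).
\end{equation}
All fixed points lie in $\K$, so there is at most one. From now on $\lambda$ is fixed.

\emph{Step 2: existence.} The norm in \eqref{contr} depends on $v$, so it changes along the iteration. Let $\bar m=T\operatorname{diam}(U)^2$. By \eqref{half},
\begin{equation}\label{orbit}
\car{\rho|u^k-\alpha|^2}\le2^{-k}\bar m+2C_0\eta .
\end{equation}
Let $k_0$ be the least $k\ge0$ with $2^{-k}\bar m\le2C_0\eta$. Then $u^k\in\K$ for $k\ge k_0$, and $\eta\le C2^{-k_0}$. For $k\ge k_0$ put
\[
d_k=\|u^{k+1}-u^k\|_{u^k},\qquad D_k=\sqrt{Z^{u^k}}-\sqrt{Z^{u^{k+1}}} .
\]
By \eqref{contr}, $\|u^{k+2}-u^{k+1}\|_{u^k}\le d_k/4$. Also $Z^{u^{k+1}}\le2Z^{u^k}+2D_k^2$. Hence Lemma \ref{bmo}(iii), \eqref{small} and Lemma \ref{hell} give
\[
d_{k+1}^2\le\tfrac18d_k^2+C\car{|u^{k+2}-u^{k+1}|^2}\,\E\sup_tD_k^2\le\big(\tfrac18+C\eta\big)d_k^2\le\tfrac14d_k^2,
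\]
after decreasing $\eps_*$ once more. By \eqref{small}, $d_{k_0}\le C\sqrt\eta$. Since $\E[Z^{u^k}(t)^{-1}]\le C$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cauchy}
\E\int_0^T|u^{k+1}-u^k|dt\le Cd_k\le C\sqrt\eta\,2^{k_0-k}\le C2^{-k/2}\qquad(k\ge k_0).
\end{equation}
Thus $u^k$ converges in $L^1(dt\times d\PP)$ to some $u\in\U$. By \eqref{contr} and bounded convergence, $\|\M u-u^{k+1}\|_u\le\frac14\|u-u^k\|_u\to0$. Hence $\M u=u$. Theorems \ref{nec} and \ref{suff} now give (i).

\emph{Step 3: the estimates.} For $k\ge k_0$, assertion (ii) follows from \eqref{cauchy}. For $k<k_0$ it follows from \eqref{orbit} and $u\in\K$, since then $\eta\le C2^{-k}$. The first part of (iii) follows from \eqref{small} and \eqref{b1}. Finally \eqref{point}, Lemma \ref{est} and \eqref{b1} give
\[
\|u-\alpha\|_u^2\le C\|\Delta^u\|_u^2+C\eps\le\frac C\lambda\|u-\alpha\|_u^2+C\eps,
\]
with $C$ independent of $\lambda$. We may assume that $\lambda\ge2C$ was chosen in Step 1. This proves the last claim.
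\end{proof}

\begin{cor}
Suppose (H1) and (H2) hold and $\eps$ is small enough.

(i) If $\theta$ is independent of $x_0$, the equilibrium does not depend on $\theta$. Thus private lotteries drawn at time zero, whether independent or correlated, create no further equilibrium.

(ii) If all players have the same $f_i$ and the same $g_i$, the equilibrium is the unique minimizer of the common cost over $\U$. In particular, for $N=1$ there is a unique optimal control adapted to the observation.
\end{cor}
\begin{proof}
(i) Let $u$ be the equilibrium of the game without signals. Then $u,Z^u,y^u,z^u$ are functions of $(x_0,B)$, and $\theta$ is independent of $(x_0,B)$ under $\PP^u$. Adding $\theta_i$ to the information does not change the conditional expectation in \eqref{mp}. Theorem \ref{main}(i) applies.

(ii) The common Hamiltonian is strongly convex in $v$, with gradient $(G_i^u(t,v_i))_{i\le N}$. Lemma \ref{robust} allows any $v\in\U$. We can therefore repeat the proof of Theorem \ref{suff} for a joint deviation, summing over $i$.
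\end{proof}

\begin{remark}
Neither the nondegeneracy of $\sigma$ nor the lower bound on $h_i$ can simply be dropped. Take $N=d=T=1$, $x_0=0$, $U=[-\pi,\pi]$, and the cost $\frac12\int_0^1v^2dt+5\cos x(1)$.

If $dx=v\,dt$, there are two optimal constant controls whatever the observation, because the even function $a^2/2+5\cos a$ is not minimal at $0$.

If $dx=v\,dt+dW_0^v$ and $dY=\eps^{-1}\cos x\,dt+dW_1^v$, then $u\equiv0$ satisfies \eqref{mp} for every $\eps$. Indeed $G^u(t,0)=-5e^{-(1-t)/2}\sin x(t)$ has conditional mean zero by symmetry. But its expected cost $5e^{-1/2}$ exceeds the expected cost $\pi^2/2-5e^{-1/2}$ of $v\equiv\pi$.
\end{remark}

\begin{remark}
The model of \cite{XZZ} also allows a state in $\R$, controlled diffusion coefficients, generators which depend on $z$, more general cost functionals, and noise of any size. Theorem \ref{main} does not cover these cases. In particular, compactness of the state space is used in \eqref{recover}, where it bounds how wrong a belief can be.
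\end{remark}

\section{An example with two managers}

A company sells a product in a market whose tastes form a circle, as in \cite{Salop}. Let $x(t)\in\R/2\pi\mathbb Z$ be the mismatch between the product and the prevailing taste. Two managers can correct it by costly effort, and each of them relies on his own market research:
\[
dx=(v_1+v_2)dt+dW_0^v,\qquad dY_j=\eps_j^{-1}h(x)dt+dW_j^v,\qquad h(x)=(\cos x,\sin x).
\]
The initial state $x_0$ is deterministic and there are no initial signals. We take $U_j=[-M,M]$ and
\[
J_j(v)=\E^v\Big[\int_0^T\big(\tfrac12v_j^2+l_j(x)\big)dt+g_j(x(T))\Big]\qquad(j=1,2).
\]
Throughout this section $\{i,j\}=\{1,2\}$, and a prime denotes $\partial_x$.

\medskip
\textbf{Hypothesis (H3).} The functions $l_j,g_j$ are $C^\infty$, and the solution of \eqref{nash} satisfies $|V_j'|\le M-1$.

\medskip
The bound holds, for instance, if $M>1+\max_j\|g_j'\|_\infty$ and $T$ is small. Under (H3) we have $\alpha_j=-V_j'$, and $V$ is the smooth solution of
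\[
\partial_tV_j+\tfrac12V_j''-\tfrac12(V_j')^2-V_1'V_2'+l_j=0,\qquad V_j(T,\cdot)=g_j .
\]
Fix $m\in\{1,2\}$. For a profile $v$ define the adjoint process $q^v$ by
\begin{equation}\label{q}
dq_j^v=-q_i^vV_i'(t,x)dW_0^v,\qquad q_j^v(0)=1_{\{j=m\}},
\end{equation}
and put
\[
\Theta_{mj}=\E^\alpha\int_0^TV_j''\Big(\tfrac12q_j^\alpha V_j''+q_i^\alpha V_i''-q_j^\alpha V_1'V_2'\Big)dt .
\]
The derivatives of $V$ are evaluated at $(t,x(t))$. These numbers involve only the fully observed game.

\begin{theorem}\label{exp}
Suppose (H3) holds, and let $u$ be the equilibrium given by Theorem \ref{main}. As $\eps=\max(\eps_1,\eps_2)\to0$,
\begin{gather}
\E^u\int_0^T\big|u_j(t)+\E^u[V_j'(t,x(t))|\F^j_t]\big|^2dt=O(\eps^2),\label{e1}\\
\E^u\int_0^T|u_j-\alpha_j|^2dt=\eps_j\E^\alpha\int_0^T(V_j'')^2dt+o(\eps),\label{e2}\\
J_m(u)=V_m(0,x_0)+\eps_1\Theta_{m1}+\eps_2\Theta_{m2}+o(\eps).\label{e3}
\end{gather}
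\end{theorem}

\begin{proof}
We work under $\PP^u$, write $W=W^u$ and $\pi^j=\pi^{u,j}$, and let $\|\cdot\|_p$ be the norm of $L^p(dt\times d\PP^u)$. For processes, $O(\cdot)$ means a bound in every such norm with $p<\infty$. Choose $\hat x_j(t)=x_0$ for $t<\eps_j$. Then, by Lemma \ref{est} and its proof, all moments of $e_j(t)/\sqrt{\eps_j}$ are bounded, uniformly in $t$ and under every $\PP^v$.

Fix $j$. For smooth $\varphi(t,x)$ put $\hat\varphi=\varphi(t,\hat x_j)$ and $\tilde\varphi=\varphi(t,x)-\pi^j\varphi(t,x)$. Let
\[
\tau=h'(\hat x_j),\qquad\xi=\tau\cdot\tilde h,\qquad\kappa=\eps_j^{-1}\pi^j(\xi^2).
\]
Since $\tau\cdot h(x)=\sin(x-\hat x_j)$, Taylor's formula gives
\begin{equation}\label{taylor}
\tilde\varphi=\widehat{\varphi'}\,\xi+O(\eps_j),\qquad\xi=O(\sqrt{\eps_j}),\qquad \kappa=O(1).
\end{equation}
The innovation $\widehat W=Y_j-\eps_j^{-1}\int\pi^jh\,dt$ is an $\F^j_t$-Brownian motion, and
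\begin{equation}\label{innov}
\tilde h\,dt=\eps_j(d\widehat W-dW_j).
\end{equation}

\emph{Step 1: proof of \eqref{e1}.} Let $\delta y_j=y_j^u-y_j^\alpha$ and $\delta z_j=z_j^u-z_j^\alpha$, and let $\zeta_j$ be the $B_0$-component of $\delta z_j$. Write
\[
\delta_j=u_j-\alpha_j=s_j+r_j,\qquad s_j=V_j'-\pi^jV_j',\qquad r_j=u_j+\pi^jV_j' .
\]
By \eqref{mp}, $u_j$ is the projection of $-\pi^jV_j'-\pi^j\zeta_j$ on $[-M,M]$. By (H3) the projection is inactive when $|\pi^j\zeta_j|\le1$. Hence
\begin{equation}\label{r}
|r_j|\le|\pi^j\zeta_j|\wedge2M,\qquad|r_j+\pi^j\zeta_j|\le|\pi^j\zeta_j|^{3/2}.
\end{equation}
Equation \eqref{var} becomes
\begin{equation}\label{dy}
-d\,\delta y_i=\big(\tfrac12\delta_i^2+V_i'\delta_j\big)dt-\delta z_i\cdot dW,\qquad\delta y_i(T)=0 .
\end{equation}
Its generator is $A_i+R_i$, where $A_i=\frac12s_i^2+V_i's_j$ and $|R_i|\le C(|r_1|+|r_2|)$. By \eqref{taylor},
\[
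A_i=\widehat{V_i'}\,\widehat{V_j''}\,\tau\cdot\tilde h+O(\eps).
\]
The coefficient of $\tilde h$ is bounded and $\F^j_t$-progressive. So \eqref{innov} and It\^o's isometry give $\E^u|\int_0^TA_idt|^2\le C\eps^2$. Applying It\^o's formula to $\rho\,(\delta y_i+\int_0^\cdot A_ids)^2$, we get for every $\lambda>0$
\[
\E^u\int_0^T\rho|\delta z_i|^2dt\le C\eps^2+\frac1\lambda\E^u\int_0^T\rho R_i^2dt .
\]
Sum over $i$, use \eqref{r}, and take $\lambda$ large. Then $\|\zeta_j\|_2+\|r_j\|_2\le C\eps$, which proves \eqref{e1}.

\emph{Step 2: the filtering equation.} Consider processes $dX=a\,dt+\gamma\,dW_0$ of the form $X=\varphi(t,x)$ or $X=q_k^u\varphi(t,x)$, with $\varphi$ smooth. We claim that
\begin{equation}\label{track}
\|X-\pi^jX\|_2+\|a-\pi^ja\|_2+\E^u|X(T)-\pi^j_TX(T)|^2\to0 .
\end{equation}
By Theorem \ref{main}(iii) and boundedness, $\|u-\alpha\|_p\to0$ for all $p<\infty$. By \eqref{q} and Gronwall's inequality, all moments of $\sup_t|q^u|$ are bounded, and all moments of $\sup_t|q^u-q^\alpha|$ tend to zero. We may therefore replace $(u,q^u)$ by $(\alpha,q^\alpha)$ in $X$ and $a$. After this replacement, $X(t)$ and $a(t)$ are functionals of the path of $x$ on $[0,t]$ which do not depend on $\eps_1,\eps_2$, and they are bounded in $L^4(\PP)$. Approximate them in $L^4(\PP)$, and hence uniformly in $L^2(\PP^u)$, by Lipschitz functions of finitely many values $x(s)$. For such functions we can replace $x(s)$ by $\hat x_j(s)$ with a vanishing error. Dominated convergence in $t$ proves \eqref{track}.

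The filtering equation of Fujisaki, Kallianpur and Kunita \cite{FKK} reads
\[
d(\pi^jX)=\pi^ja\,dt+K^X\cdot d\widehat W,\qquad K^X=\eps_j^{-1}\pi^j(X\tilde h).
\]
By \eqref{track}, $\int_0^TK^X\cdot d\widehat W-\int_0^T\gamma\,dW_0\to0$ in $L^2(\PP^u)$. Hence $\|K^X\|_2$ is bounded, and for two such processes $X,\bar X$,
\begin{equation}\label{iso}
\E^u\int_0^TK^X\cdot K^{\bar X}dt=\E^u\int_0^T\gamma\bar\gamma\,dt+o(1).
\end{equation}
By \eqref{taylor},
\begin{equation}\label{gain}
K^\varphi=\kappa\,\widehat{\varphi'}\,\tau+O(\sqrt{\eps_j}).
\end{equation}

\emph{Step 3: $\|\kappa-1\|_2\to0$.} For Markov signals this is the classical small noise behavior of the filter \cite{Picard}. Our drift depends on the past, so we give a direct proof. Adding \eqref{iso} for $X=\bar X=\cos x$ and for $X=\bar X=\sin x$ gives $\|\kappa\|_2^2\to T$. By Fatou's lemma, it remains to show that $\liminf\E^u\kappa(t)\ge1$ for each $t\in(0,T]$. We use the argument of the Bayesian Cram\'er--Rao bound.

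Fix $R>0$, let $t_0=t-R\eps_j$, and let $v=u1_{[0,t_0]}$. Under $\PP^v$ and given $\F_{t_0}$, the increments of $(x,Y_j)$ on $[t_0,t]$ have the density
\[
\exp\Big(\eps_j^{-1}\int_{t_0}^th(x)\cdot dY_j-\frac{t-t_0}{2\eps_j^2}\Big)
\]
with respect to Wiener measure. Let $\psi(s)=\sinh((s-t_0)/\eps_j)/\sinh R$. Integrate by parts in the Cameron--Martin direction $\psi$ of $x$, keeping $Y_j$ fixed. Since $\tau$ and $\pi^jh$ are bounded functions of $Y_j$, and $h'\cdot h=0$, we get
\[
\E^v[\xi(t)\Xi]=\E^v\cos\big(x(t)-\hat x_j(t)\big)\to1,\qquad
\Xi=\int_{t_0}^t\dot\psi\,dB_0-\eps_j^{-1}\int_{t_0}^t\psi\,h'(x)\cdot dB_j .
\]
Here $\E^v\Xi^2=\int_{t_0}^t(\dot\psi^2+\eps_j^{-2}\psi^2)ds=\eps_j^{-1}\coth R$. Hence $\liminf\eps_j^{-1}\E^v\xi(t)^2\ge\tanh R$.

The density $Z^u(t_0)/Z^u(t)$ of $\PP^v$ with respect to $\PP^u$ on $\F_t$ tends to $1$ in $L^2(\PP^u)$, and $\E^u\xi(t)^4\le C\eps_j^2$. So the same lower bound holds under $\PP^u$. Now let $R\to\infty$.

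\emph{Step 4: duality.} Write $q=q^u$ and $X_j=q_iV_i'$. The diffusion coefficient of $X_j$ is $\gamma_j=q_iV_i''-q_jV_1'V_2'$. Apply It\^o's formula to $q_1\delta y_1+q_2\delta y_2$, using \eqref{q} and \eqref{dy}. This gives
\begin{equation}\label{dual}
J_m(u)-V_m(0,x_0)=\sum_{j=1}^2\E^u\int_0^T\big[\tfrac12q_j\delta_j^2+X_j(\delta_j+\zeta_j)\big]dt .
\end{equation}
Since $r_j$ is bounded and $\|r_j\|_2\le C\eps$, we have $\|\delta_j^2-s_j^2\|_{4/3}\le C\eps^{3/2}$. By \eqref{track}, we may replace $q_j$ by $\pi^jq_j$ in $\E^u\int q_js_j^2dt$, with error $o(\eps)$. Then \eqref{taylor} and Step 3 give
\begin{equation}\label{t1}
\E^u\int_0^Tq_j\delta_j^2dt=\eps_j\E^u\int_0^Tq_j(V_j'')^2dt+o(\eps).
\end{equation}
The same holds with $q_j$ replaced by $1$.

Next, write $\delta_j+\zeta_j=s_j+(r_j+\pi^j\zeta_j)+(\zeta_j-\pi^j\zeta_j)$. By \eqref{r} and H\"older's inequality, the second term contributes at most $C\eps^{3/2}$ to \eqref{dual}. The third contributes $\E^u\int(X_j-\pi^jX_j)\zeta_jdt=o(\eps)$. For the first, we use in turn $\pi^js_j=0$, then \eqref{taylor} with \eqref{track}, then \eqref{gain} with Step 3, and finally \eqref{iso}:
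\begin{equation}\label{t2}
\begin{aligned}
\E^u\int_0^TX_js_jdt&=\E^u\int_0^T(X_j-\pi^jX_j)s_jdt
=\eps_j\E^u\int_0^T\widehat{V_j''}\,\tau\cdot K^{X_j}dt+o(\eps)\\
&=\eps_j\E^u\int_0^TK^{V_j'}\cdot K^{X_j}dt+o(\eps)
=\eps_j\E^u\int_0^TV_j''\gamma_jdt+o(\eps).
\end{aligned}
\end{equation}
By Lemma \ref{hell} and the moment bounds, $Z^u(T)\to Z^\alpha(T)$ in every $L^p(\PP)$, $p<\infty$. We may thus replace $(\E^u,q^u)$ by $(\E^\alpha,q^\alpha)$ on the right sides of \eqref{t1} and \eqref{t2}. This proves \eqref{e2} and \eqref{e3}.
\end{proof}

By \eqref{e1}, the equilibrium strategy is the filtered Markov perfect strategy, up to an error of order $\eps$. By \eqref{e2}, the order of the last estimate in Theorem \ref{main} cannot be improved. The expansion \eqref{e3} also shows that information can have negative value. A related effect was observed numerically for a linear-quadratic game in \cite{Bab}.

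\begin{cor}
Let $l_1=l_2=0$, $g_1=g_2=1-\cos x$, $x_0=\pi/3$ and $M=3$. Fix $T>0$ small enough. Then, for all small enough $s>0$, the equilibrium cost of manager 1 is strictly lower for $(\eps_1,\eps_2)=(2s,s)$ than for $(\eps_1,\eps_2)=(s,s)$.
\end{cor}
\begin{proof}
Hypothesis (H3) holds for small $T$. The function $V$ depends on time only through $T-t$, and for $m=1$ we have $q^\alpha(0)=(1,0)$. Hence, as $T\to0$,
\[
\frac{\Theta_{11}}T\to g_1''(x_0)\Big(\tfrac12g_1''(x_0)-g_1'(x_0)g_2'(x_0)\Big)=\frac12\Big(\frac14-\frac34\Big)=-\frac14 .
\]
Fix $T$ with $\Theta_{11}<0$. By \eqref{e3}, the two costs differ by $s\,\Theta_{11}+o(s)$.
\end{proof}

In this example a manager with poorer research is slower to reduce his effort when the mismatch improves. His colleague's effort therefore has a more lasting effect, and the colleague supplies more of it. This gain outweighs the direct loss from the poorer estimate.

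\end{document}
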